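# Implications of Contiguity for Central Redistricting Maps: A Tight Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Esmaeili, Chakrabarti, Grape, and Brubach proposed to summarize a distribution over redistricting maps by its medoid, the valid map with the least expected distance to a random map. They proved that every map in an arbitrarily large sample can cost $1.1$ times as much as the medoid. We raise this factor to the optimal $2-\eta$, for every $\eta>0$, and extend it from algorithms that select a sampled map to all polynomial-time algorithms, assuming $\mathrm P\ne\mathrm{NP}$. The result holds for any fixed number $k\ge2$ of districts, on planar graphs with unit populations, and for the standard spanning tree distribution. For a collection of $T\ge3$ given maps, we show that the approximation threshold is exactly $2-2/T$, so the linear-time sample medoid is optimal in the worst case. Finally, under the Exponential Time Hypothesis, the time needed for any fixed factor between one and two is $2^{\Theta(\sqrt n)}$ on planar states with $n$ units and polynomially bounded populations.

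## 1 Introduction

A state can be divided into contiguous districts of nearly equal population in a vast number of ways, and the choice among them can decide elections. Sampling methods make it possible to compare a proposed map with an ensemble of alternatives. They do not by themselves say which map should be drawn.

Esmaeili et al. (2024) suggested drawing the most central one. They measure the distance between two maps by the pairs of units that share a district in one map but not in the other, and they call a valid map of least average distance a *medoid*. Their decomposition theorem finds the most central member of a sample in time linear in the sample size. Their negative theorem shows that this is not enough to find the medoid. For every sample size, there is a distribution for which, with probability at least $2/3$, all sampled maps cost at least $1.1$ times the optimum.

That theorem uses a specially chosen distribution and specially chosen weights in the distance. It also says nothing about algorithms that draw a new map, such as the local search used in the same paper. This leaves open how large the loss can be, whether it occurs for a standard distribution, and whether a better algorithm can avoid it. We answer all three questions.

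### 1.1 Our Contributions

1. **Optimality of the Sample Medoid:** The best of $T$ given maps is a $(2-2/T)$-approximation. We prove that no polynomial-time algorithm achieves a smaller constant unless $\mathrm P=\mathrm{NP}$. This holds on bounded-degree planar graphs, even if the algorithm may ignore population balance and compactness (Theorem 1).

2. **Hardness for the Spanning Tree Distribution:** The factor $2$ cannot be improved for the spanning tree distribution, even on graphs where it can be sampled exactly and efficiently (Theorem 2).

3. **A Tight Negative Result for Sampling:** With no complexity assumption, we replace $1.1$ by $2-\eta$, for the spanning tree distribution and the unweighted distance (Theorem 3).

4. **Running Time Below Factor Two:** We give an approximation scheme with running time $2^{O(\sqrt n)}$, which matches our lower bound (Theorem 4).

All proofs are in Appendix A.

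## 2 Related Work

Without validity constraints, the medoid problem is consensus clustering. It is APX-hard for three inputs (Bonizzoni et al. 2008), but the factor $2$ obtained from the best input can be beaten. Ailon, Charikar, and Newman (2008) achieved $4/3$, and Azgor et al. (2026) achieved $1.21+\eta$. For a fixed number of clusters there is a polynomial-time approximation scheme (Bonizzoni, Della Vedova, and Dondi 2009). Our results show that none of these improvements survives the requirement that districts be contiguous.

On the statistical side, Carmel and Krauthgamer (2026) showed that $O(\eta^{-2})$ samples determine a $(1+\eta)$-approximate median in any subset of $\ell_1$. Azgor et al. (2026) give a similar bound for clusterings. A small sample therefore contains enough information, and the obstacle we identify is computational.

Esmaeili et al. (2024) express the medoid as a constrained $k$-cut. Since this reduces the medoid to a hard problem, it does not prove that the medoid is hard. Other redistricting tasks are known to be hard, including meeting partisan targets (Kueng, Mixon, and Villar 2019) and uniform sampling (Najt, DeFord, and Solomon 2019). We know of no earlier inapproximability result for the medoid map of a planar state.

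Several of our tools have precedents. Najt, DeFord, and Solomon use the duality between two-district maps and cycles, and our terminal pairs are duals of their chains of bigons. Gray et al. (2012) proved that it is hard to connect two terminal sets disjointly in a planar graph. The idea that Hamiltonicity stays hard when a near-solution is supplied goes back to Papadimitriou and Steiglitz (1977). Theorem 4 combines the sampling bound above with dynamic programming in the style of Dorn et al. (2010) and Cohen-Addad, Klein, and Marx (2020). The main new ingredients are the two constructions that produce the tight gaps.

## 3 Problem Set-Up

A *state* is a connected planar graph $G=(V,E)$ with $n$ vertices and positive integer populations $w(v)$ of total $W$. A *map* is a partition of $V$ into $k$ nonempty districts. We identify it with the matrix $A$ in which $A(i,j)=1$ if $i$ and $j$ share a district, and $A(i,j)=0$ otherwise. A map is:

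- *contiguous* if each district induces a connected subgraph;
- *$\epsilon$-valid* if it is contiguous and each district has population in $[(1-\epsilon)W/k,\,(1+\epsilon)W/k]$;
- *exact* if it is $0$-valid.

Compactness is discussed after the proof of Theorem 1. We use the population-weighted distance
$$d(A,A')=\frac12\sum_{i,j\in V}w(i)w(j)\,|A(i,j)-A'(i,j)|.$$
It is a metric, and for unit populations it is the unweighted distance.

Given a distribution $\mathcal D$ over valid maps, the *cost* of a map is $f(A)=\mathbb E_{A'\sim\mathcal D}[d(A,A')]$. A *population medoid* $A^*$ minimizes $f$ over all valid maps. When maps $A_1,\dots,A_T$ are given as input, $\mathcal D$ is uniform on them, and the *sample medoid* is the $A_t$ of least cost.

The *spanning tree distribution* gives each $\epsilon$-valid map a probability proportional to the product of the numbers of spanning trees of its districts. It is the usual reference distribution for recombination samplers (Cannon et al. 2022).

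Throughout, $\eta\in(0,1/3)$ is a rational constant. The Exponential Time Hypothesis (ETH) states that 3-SAT cannot be solved in time subexponential in the number of variables. Our lower bounds use Turing reductions. They also apply to randomized algorithms with success probability $2/3$, under the assumptions $\mathrm{NP}\neq\mathrm{RP}$ and randomized ETH, respectively.

## 4 Algorithms and Their Limits

The baseline is a folklore consequence of the triangle inequality.

**Proposition 1.** *A single sample from $\mathcal D$ has expected cost at most $2f(A^*)$. For $T$ given maps, the sample medoid has cost at most $(2-2/T)f(A)$ for every map $A$.*

### 4.1 Improving on the Sample Medoid

For $T=2$ the sample medoid is an optimal map. For every larger $T$, its guarantee is the best available in polynomial time.

**Theorem 1.** *Fix $k\ge2$, $T\ge3$, and $\eta$. Consider the following task: given a state and $T$ exact maps, output a contiguous map whose cost is at most $2-2/T-\eta$ times the least cost of an exact map.*

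1. *Unless $\mathrm P=\mathrm{NP}$, the task cannot be done in polynomial time. This holds even for unit populations and maximum degree bounded in terms of $k$ and $T$.*
2. *Under ETH, it cannot be done in time $2^{o(\sqrt n)}$, even for populations bounded by a polynomial in $n$.*

The output need only be contiguous, while the inputs and the benchmark are exact. The theorem therefore covers every population tolerance at once.

### 4.2 Approximating the Population Medoid

The maps in Theorem 1 are chosen by an adversary. The next theorem shows that the same barrier arises when the distribution is determined by the state.

**Theorem 2.** *Fix $k\ge2$, a rational $\epsilon\in(0,1)$, and $\eta$. Let $\mathcal D$ be the spanning tree distribution. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds an $\epsilon$-valid map of cost at most $(2-\eta)f(A^*)$ in a given state with unit populations. This holds even on a family of states where $\mathcal D$ can be sampled exactly in expected polynomial time.*

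The same construction gives the negative theorem of Esmaeili et al. with the optimal constant.

**Theorem 3.** *Fix $k,\epsilon,\eta$ as in Theorem 2. For every $T$ there is a state with unit populations and size polynomial in $T$ with the following property. With probability at least $2/3$, independent samples $A_1,\dots,A_T$ from its spanning tree distribution satisfy*
$$\min_t f(A_t)>(2-\eta)f(A^*)\qquad\text{and}\qquad\min_t d(A_t,A^*)>(1-\eta)f(A^*).$$

Every valid map, including $A^*$, has positive probability here. Proposition 1 and Markov's inequality show that no constant larger than $2$ is possible for all $T$.

### 4.3 Running Time for Obtaining a Near-Optimal Medoid

**Theorem 4.** *A least-cost $\epsilon$-valid map for $T$ given maps can be found in time $k^{O(\sqrt n)}(W+1)^{O(k^2T)}$. If these maps are $T=\lceil108/\eta^2\rceil$ independent samples from any $\mathcal D$, then with probability at least $2/3$ the result has cost at most $(1+\eta)f(A^*)$ under $\mathcal D$. Validity may also include a bound on the number of cut edges.*

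For fixed $k$ and $\eta$ and polynomially bounded populations, the running time is $2^{O(\sqrt n)}$. By Theorem 1 with $T$ large, this exponent is optimal under randomized ETH for every fixed factor in $(1,2)$.

## 5 Conclusion

Once districts must be contiguous, selecting a map from the ensemble gives the best worst-case factor that any efficient method can offer. This holds although a constant number of samples already determines a near-optimal map. Our hard instances are constructed graphs whose maps mostly agree with one another, so the results do not rule out good performance on real states. It remains open whether the factor $2$ can be beaten on square grids with unit populations.

## Appendix A: Omitted Proofs

### A.1 Proof of Proposition 1

For independent $A',A''\sim\mathcal D$, take expectations in $d(A',A'')\le d(A',A^*)+d(A^*,A'')$. For $T$ given maps and any map $A$,
$$\frac1T\sum_s f(A_s)=\frac1{T^2}\sum_{s\ne t}d(A_s,A_t)\le\frac1{T^2}\sum_{s\ne t}\big(d(A_s,A)+d(A,A_t)\big)=\Big(2-\frac2T\Big)f(A).\qquad\square$$

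### A.2 Repairing a Cycle Is Hard

We use two known facts about Hamiltonicity of simple connected cubic plane graphs with $N$ vertices.

- **(H1)** It is NP-complete even if every face has length at most $177$ (Najt, DeFord, and Solomon 2019, Theorem 2.25).
- **(H2)** Under ETH it has no $2^{o(\sqrt N)}$-time algorithm. This follows because the reduction of Garey, Johnson, and Tarjan (1976) has size quadratic in the formula; see also Deineko, Klinz, and Woeginger (2006).

Let $K$ be a simple connected plane graph with a set $F$ of *marked* edges. A *tour* is a simple cycle containing all of $F$. An instance of **Tour Repair** consists of $K$, $F$, a tour $C$, and an unmarked edge $e$ of $C$, where each end of $e$ has degree three and meets a marked edge. We are promised that some tour avoids $e$, and we must find one.

**Lemma 1.** *Hamiltonicity of a simple connected cubic plane graph $H$ with $N$ vertices can be decided in polynomial time using at most $3N$ calls to Tour Repair, each of size $O(N)$. If $H$ has bounded face lengths, so do these instances.*

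*Proof.* Replace each vertex $v$ of $H$ by a *ring*, the clockwise cycle
$$p_1\,s_1\,x_1\,y_1\,p_2\,s_2\,x_2\,y_2\,p_3\,s_3\,x_3\,y_3,$$
with the triangle $s_1s_2s_3$ drawn inside. Indices are modulo $3$. Mark the three edges $x_iy_i$.

Attach the three edges of $H$ at $v$ to the *ports* $p_1,p_2,p_3$ in their cyclic order, and call these edges *links*. Beside each link $p_i^vp_j^u$, draw two *auxiliary* edges $x_i^vy_{j-1}^u$ and $y_{i-1}^vx_j^u$, one on each side.

The resulting graph is plane. Each $x_i$ and $y_i$ has degree three and meets one marked edge and one auxiliary edge. After any auxiliary edges are deleted, every face has length at most five times the largest face length of $H$.

*A tour with no auxiliary edge exists if and only if $H$ is Hamiltonian.* Such a tour visits every ring, so it uses exactly two of the three links at each ring. Its links therefore form a Hamiltonian cycle. Conversely, the path
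$$p_1\,y_3\,x_3\,s_3\,p_3\,y_2\,x_2\,s_2\,s_1\,x_1\,y_1\,p_2$$
and its rotations join any two ports through all three marked edges. Hence a Hamiltonian cycle lifts to a tour.

*A tour that uses auxiliary edges is easy to find.* Start with the $N$ disjoint rings and process the edges of a spanning tree of $H$. For each one, remove the path $y_{i-1}p_is_ix_i$ at both of its ports and insert its two auxiliary edges. Each step merges two different cycles and keeps all marked edges.

Now, while the current tour contains an auxiliary edge $e$, call Tour Repair and then delete $e$ from the graph. Accept once the tour has no auxiliary edge. Reject if a call exceeds its time bound or does not return a tour avoiding $e$. If $H$ is Hamiltonian, the promise holds at every call and we accept. If we accept, the last tour shows that $H$ is Hamiltonian. There are $3N$ auxiliary edges, which bounds the number of calls. $\square$

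Since answers can be verified, a randomized solver can be used by repeating each call $O(\log N)$ times.

### A.3 From Cycles to Maps

Both constructions have the following form. Let $J$ be a connected plane graph with marked edges, none of which is a bridge. Let $R$ and $B$ be the two faces at one marked edge. Begin with the dual of $J$, without loops or repeated edges.

An *attachment* is a path with new inner vertices whose ends are adjacent in the graph built so far. Adding an attachment preserves planarity. The state is built in three steps.

1. Put one or more *terminal pairs* on each marked edge. A terminal pair consists of two attachments between the faces at that edge, each with one inner vertex. These two vertices are *terminals*. One *prefers* red and the other prefers blue.
2. Add further attachments, which may contain further terminals.
3. Add $k-2$ vertices adjacent only to $B$. These vertices, together with $R$ and $B$, are the *hubs*.

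A vertex that is neither a hub nor a terminal is *light*.

A contiguous map is *separating* if the $k$ hubs lie in different districts. In such a map, each hub from step 3 is a district by itself. Every other vertex is *red* (in the district of $R$) or *blue* (in the district of $B$). A terminal is *misplaced* if it does not have its preferred color.

**Lemma 2.**

*(a) In a separating map, the edges of $J$ between red and blue faces form a simple cycle. It contains every edge that carries a terminal pair with neither terminal misplaced.*

*(b) Every simple cycle of $J$ with $R$ and $B$ on opposite sides arises from a separating map. To obtain one, color the faces by side and then color the attachments in order. An attachment whose ends agree takes their color, and one whose ends differ may be cut at any one of its edges.*

*Proof.* By planar duality, the simple cycles of $J$ correspond to the partitions of its faces into two nonempty sets that are connected in the dual.

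For (a), remove the attachments in reverse order. A monochromatic path through an attachment can be shortened by using the edge between its ends, so both colors remain connected at every stage. This gives the cycle. At the stage just after step 1, each terminal must be adjacent to a face of its own color. A correctly placed pair therefore forces its two faces to have different colors.

For (b), every new vertex is joined within its color to a vertex colored earlier. $\square$

Give each terminal population $L$. Let $m$ be the total light population, let $U$ be the total non-hub population, and put $\Lambda=w(R)+w(B)$.

**Lemma 3.** *Suppose $\Lambda\ge U^2$ and $L\ge(m+1)/\gamma$ for some $\gamma>0$. Let $\mathcal D$ be a distribution over separating maps that misplaces each terminal with probability at most $q$. Let $Q$ be its expected number of misplaced terminals. If a separating map $Y$ misplaces $j$ terminals, then*
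$$f(Y)\ge\Lambda L\big(Q+j(1-2q)\big).$$
*If $j=0$, then also $f(Y)\le\Lambda L(Q+\gamma)$.*

*Proof.* Let $\delta(Y,A)$ be the population colored differently by $Y$ and $A$. Pairs consisting of a non-hub and one of $R,B$ contribute exactly $\Lambda\,\delta(Y,A)$ to $d(Y,A)$. Pairs of non-hubs contribute at most $U^2\le\Lambda$, and all other pairs contribute nothing. Hence
$$\Lambda\,\delta(Y,A)\le d(Y,A)\le\Lambda\big(\delta(Y,A)+1\big).$$

Let $q_z$ be the probability that terminal $z$ is misplaced. It contributes $Lq_z$ to $\mathbb E[\delta(Y,A)]$ if $Y$ places it correctly. Otherwise it contributes $L(1-q_z)\ge L(q_z+1-2q)$. The light vertices contribute between $0$ and $m$, and $m+1\le\gamma L$. Both bounds follow. $\square$

**Passing to unit populations.** Replace each vertex $v$ by a tree of $w(v)$ unit vertices rooted at $v$, keeping the old edges at the roots. If a contiguous map splits one of these trees, then some district lies inside the tree and misses its root, so it contains no hub. Thus separating maps split no tree, and the separating maps of the two states correspond. The correspondence preserves distances, district populations, cut edges, and spanning tree counts. In particular, Lemmas 2 and 3 still apply.

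### A.4 Proof of Theorem 1

Let $(K,F,C,e)$ be an instance of Tour Repair. We build $T$ exact maps that each misplace two terminals, with no terminal misplaced twice. Any map that misplaces fewer than two will solve the instance.

**Ladders.** Put $r=T+1$. At each end of $e$, let $\mu$ be the marked edge and let $g$ be the third edge. Replace that end by a *ladder* on vertices $a_1,b_1,\dots,a_r,b_r$. Its edges are the *rungs* $a_ib_i$, together with $a_ib_{i+1}$ and $b_ia_{i+1}$ for $i<r$. This is a $2\times r$ grid whose long sides are $a_1b_2a_3\cdots$ and $b_1a_2b_3\cdots$.

Attach $\mu$ at $a_1$, $e$ at $a_r$, and $g$ at $b_r$, reflecting the ladder if needed to keep the drawing plane. Call the resulting graph $J$, and mark all rungs in addition to $F$. Let $R$ and $B$ be the faces at the edge $\mu$ of the first ladder.

A ladder contains the paths
$$Z=a_1b_1\,a_2b_2\cdots a_rb_r,$$
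$$Z_t=a_1b_1\cdots a_{t-1}b_{t-1}\;a_t\;b_{t+1}a_{t+1}\cdots b_ra_r\qquad(1\le t\le r).$$
The path $Z$ leads from $\mu$ to $g$ and uses every rung. The path $Z_t$ leads from $\mu$ to $e$, uses every rung except the $t$-th, and misses $b_t$.

**The state.** Put one terminal pair on each rung and two pairs on each edge of $F$. Let $m_0$ be the number of faces of $J$ other than $R$ and $B$. Add one attachment from $R$ to $B$ with $m_0$ inner vertices, called the *balancing path*. Give every light vertex population $1$, so that $m=2m_0$. Set
$$L=\lceil(m+1)/\eta\rceil,\qquad h=12k^2U^2,\qquad w(R)=w(B)=h,$$
and give every other hub population $h+U/2$. The population hypotheses of Lemma 3 hold with $\gamma=\eta$.

For any coloring of the faces, the balancing path can be cut so that exactly $m_0$ light vertices are red. A separating map balanced in this way is exact whenever half of the terminals are red.

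For part (1), pass to unit populations. As the tree of each vertex, use $k$ paths, called *legs*, that start at the root and have lengths differing by at most one.

**The input maps.** Let $C_{t,t'}$ be the cycle obtained from $C$ by inserting $Z_t$ in the first ladder and $Z_{t'}$ in the second. It contains all marked edges of $J$ except two rungs. The symmetric difference of two such cycles is a sum of boundaries of ladder squares. So every face other than these squares has a color that is independent of $t$ and $t'$.

The two long sides of a ladder border the two faces at its edge $\mu$, and these faces have opposite colors. Since $Z_t$ misses $b_t$, all faces at $b_t$ have the same color. They include both faces at rung $t$ and the face along the side containing $b_t$. As $b_t$ alternates between the sides, the color surrounding the omitted rung alternates with $t$.

Hence there is $c\in\{0,1\}$ such that, for all $t=1,\dots,T$, the two rungs omitted by $C_{t,t+c}$ are surrounded by opposite colors. Let $A_t$ be the map given by Lemma 2(b) for this cycle, with all pairs on the cycle placed correctly and the light vertices balanced. It misplaces one terminal of each preference, so it is exact. Each terminal is misplaced by at most one $A_t$. In Lemma 3 we therefore have
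$$Q=2,\qquad q=1/T.$$

**A cheap exact map.** The promised tour uses $\mu$ and $g$ at both ends of $e$. Inserting $Z$ in both ladders gives a cycle through every marked edge of $J$. This yields an exact map $Y_0$ with no misplaced terminal, so $f(Y_0)\le\Lambda L(2+\eta)$. Any correct output $Y$ for the task thus satisfies
$$f(Y)\le\Big(2-\frac2T-\eta\Big)(2+\eta)\Lambda L<\Big(4-\frac4T\Big)\Lambda L.\tag{1}$$

**The output is separating.** Suppose two hubs share a district of $Y$. In the weighted state, $Y$ is then at distance at least $h^2$ from every $A_t$.

In the unit state, each of the other $k-1$ districts meets at most one leg of either hub. So each of the two hubs keeps an entire leg, and hence at least $h/k$ vertices of its tree. The distance from every $A_t$ is then at least $(h/k)^2$.

In both cases $f(Y)\ge(h/k)^2=6\Lambda U^2\ge6\Lambda L$, which contradicts (1).

**The output repairs the tour.** If $Y$ misplaced two or more terminals, Lemma 3 would give $f(Y)\ge(4-4/T)\Lambda L$, again contradicting (1). So $Y$ misplaces at most one. By Lemma 2(a), its cycle $C'$ contains all of $F$ and all rungs of at least one ladder.

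In that ladder, we claim that $b_ia_{i+1}\in C'$ for every $i<r$. This holds for $i=1$ because $b_1$ has degree two. For $i>1$, the vertex $a_{i-1}$ already has two edges of $C'$: its rung, and either $\mu$ (if $i=2$) or $b_{i-2}a_{i-1}$ (by induction). So $a_{i-1}b_i\notin C'$, and the cycle must continue from $b_i$ to $a_{i+1}$.

It follows that the two edges of $C'$ at $a_r$ are $b_{r-1}a_r$ and the last rung. Hence $e\notin C'$. The cycle therefore crosses each ladder once, from $\mu$ to $g$. Contracting the ladders gives a tour of $K$ that avoids $e$.

**Size.** For the instances of Lemma 1, the weighted state has $O(N)$ vertices and polynomially bounded populations. With (H2), this proves part (2). The unit state has polynomial size. If the faces of $K$ have bounded length, its degrees are bounded in terms of $k$ and $T$. With (H1), this proves part (1). $\square$

**Remark (compactness).** If the degree bound is dropped, all exact maps can be made almost equally compact. Replace the balancing path by $b$ one-vertex attachments between $R$ and $B$, where $b\ge m_0$ and $b\equiv m_0\pmod 2$. The light population $m=m_0+b$ can still be split evenly, so the proof is unchanged.

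Every exact map is separating, since a district without a hub has population below $W/k$. Every separating map cuts exactly $b$ edges of the new attachments and $O(N)$ other edges. For a sufficiently large $b=O(N/\eta)$, the numbers of cut edges of all exact maps are within a factor $1+\eta$ of one another.

### A.5 Proofs of Theorems 2 and 3

Let $(K,F,C,e)$ be an instance of Tour Repair. For Theorem 2, put $T=1$. For Theorem 3, let $T$ be the sample size and use any fixed instance, such as the first call of Lemma 1 when $H$ is the complete graph on four vertices. Set
$$\ell=\lceil8/\eta\rceil+1,\qquad\gamma=\eta/4.$$

**The graph.** Take $J=K$. Choose one end of $e$, with marked edge $\mu$ and third edge $g$. Name the three faces there: $B$ lies between $\mu$ and $e$, $R$ lies between $\mu$ and $g$, and $\Phi$ lies between $e$ and $g$. They are distinct, because each of the three edges lies on $C$ or on the promised tour. Since $e$ lies between $B$ and $\Phi$,
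$$\text{a tour avoids }e\iff\text{it colors }\Phi\text{ blue}.\tag{2}$$

Let $G_1$ be the dual with one terminal pair on each marked edge, and let $m_1$ be its number of vertices plus edges. Its *reference coloring* is the one given by $C$ with no misplaced terminal. In this coloring $\Phi$ is red.

For each monochromatic edge of the reference coloring, add
$$\lambda=2m_1^5(3T\ell^2)^2$$
one-vertex attachments between its ends. Call the result $G_2$.

Next add $\ell$ attachments from $R$ to $B$, each with $\ell^2$ edges. On the $i$-th one, the neighbor $z_i$ of $R$ is a terminal that prefers red. Finally add the other $k-2$ hubs.

**Populations.** Give population $1$ to each light vertex other than $\Phi$, and let $m'$ be the number of these vertices. Put
$$w(\Phi)=m'+1,\qquad m=2m'+1,\qquad L=\lceil(m+1)/\gamma\rceil,\qquad D=|F|L+m'+1.$$
Note that $D\le U$. Choose a polynomially bounded integer $P$ such that $\epsilon P$ is an integer, $2\epsilon P\ge U$, and $(1-\epsilon)P\ge U^2+U$. Set
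$$w(B)=(1-\epsilon)P-D,\qquad w(R)=(1+\epsilon)P-U+D,$$
and give every other hub population $P$. Then $W=kP$ and $\Lambda\ge U^2$. Pass to unit populations, using stars as the trees.

**The valid maps.** A connected district with no hub is either a single leaf or has population at most $U$. Both are below $(1-\epsilon)P$, so every valid map is separating.

Suppose a separating map has blue non-hub population $u$. Its blue and red districts have populations $(1-\epsilon)P+(u-D)$ and $(1+\epsilon)P-(u-D)$. As $u-D\le U\le2\epsilon P$, the map is valid if and only if $u\ge D$. This has two consequences.

- **(V1)** A separating map with no misplaced terminal is valid if and only if $\Phi$ is blue.
- **(V2)** A separating map is valid if it has the reference coloring on $G_1$ and some $z_i$ is blue.

**The distribution.** Let $\nu$ be the distribution over all separating maps in which probabilities are proportional to products of spanning tree counts. Then $\mathcal D$ is $\nu$ conditioned on validity.

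The stars and the extra hubs do not affect these counts. After removing them, $\nu$ is obtained by identifying $R$ with $B$, drawing a uniform spanning tree, and separating $R$ from $B$ again. Under the identification, the $\ell$ long attachments become cycles that meet the rest of the graph in a single vertex. Each independently loses a uniformly random edge. Hence each $z_i$ is blue with probability $\ell^{-2}$, independently of the others and of the coloring of $G_2$.

For $v\in G_2$, let $\varphi(v)=\nu[v\text{ is red}]$. By Wilson's algorithm (Wilson 1996), $\varphi(v)$ is the probability that a random walk from $v$ reaches $R$ before $B$. By the Dirichlet principle (Lyons and Peres 2016, Chapter 2), $\varphi$ minimizes the energy
$$\sum_{xy\in E(G_2)}(\varphi(x)-\varphi(y))^2$$
among functions equal to $1$ at $R$ and $0$ at $B$.

The indicator of red in the reference coloring, extended to $G_2$, has energy at most $m_1$. For a monochromatic edge $xy$ of $G_1$, its $\lambda$ attachments contribute at least $\lambda(\varphi(x)-\varphi(y))^2/2$ to the energy of $\varphi$. Therefore
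$$|\varphi(x)-\varphi(y)|\le\sqrt{2m_1/\lambda}.$$
Every vertex of $G_1$ is joined to the hub of its reference color by at most $m_1$ such edges. Summing over the vertices gives
$$\sum_{v\in G_1}\nu[v\text{ differs from its reference color}]\le m_1^2\sqrt{2m_1/\lambda}=\frac1{3T\ell^2}.\tag{3}$$

By (V2), independence, and the inequality $(1-\ell^{-2})^\ell\le\ell/(\ell+1)$,
$$\nu[\text{valid}]\ge(1-\ell^{-2})\cdot\frac1{\ell+1}=\frac{\ell-1}{\ell^2}.\tag{4}$$
The hubs can be recognized as the $k$ vertices of largest degree. So Wilson's algorithm rooted at the hubs, repeated until the map is valid, samples $\mathcal D$ exactly in expected polynomial time.

**The gap.** By (4), conditioning on validity multiplies probabilities by at most $\ell^2/(\ell-1)$. With (3), this shows that Lemma 3 applies to $\mathcal D$ with
$$q=\frac1{\ell-1},\qquad Q\le\Big(\frac1{\ell^2}+\frac1\ell\Big)\frac{\ell^2}{\ell-1}=1+2q.$$

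By Lemma 2(b), the promised tour gives a separating map with no misplaced terminal. It is valid by (2) and (V1). Hence $f(A^*)\le\Lambda L(Q+\gamma)$. Every valid map $Y$ that misplaces a terminal therefore satisfies
$$\frac{f(Y)}{f(A^*)}\ge\frac{Q+1-2q}{Q+\gamma}\ge\frac2{1+2q+\gamma}\ge\frac2{1+\eta/2}>2-\eta.\tag{5}$$
The second inequality holds because $1-2q\ge\gamma$, which makes the fraction nonincreasing in $Q$.

*Proof of Theorem 2.* By (5), a valid map of cost at most $(2-\eta)f(A^*)$ misplaces no terminal. By Lemma 2(a), its cycle is a tour. By (V1) and (2), that tour avoids $e$. The state has polynomial size, so Lemma 1 and (H1) complete the proof. $\square$

*Proof of Theorem 3.* By (3) and (4), a sample from $\mathcal D$ colors $\Phi$ blue with probability at most $1/(3T)$. So with probability at least $2/3$, all $T$ samples color $\Phi$ red. By (V1), each of them then misplaces a terminal, and (5) gives the cost bound. The distance bound follows from $f(A_t)\le f(A^*)+d(A_t,A^*)$. $\square$

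### A.6 Proof of Theorem 4

**Optimizing for given maps.** If $Y$ has districts $Y_\alpha$ and $A_t$ has districts $A_{t,\beta}$, then
$$2\,d(Y,A_t)=\sum_\alpha w(Y_\alpha)^2+\sum_\beta w(A_{t,\beta})^2-2\sum_{\alpha,\beta}w(Y_\alpha\cap A_{t,\beta})^2.$$
So the $k^2T$ numbers $w(Y_\alpha\cap A_{t,\beta})$ determine both the cost of $Y$ and its district populations.

Assume $n\ge4$, and triangulate $G$ by adding dummy edges. A sphere-cut decomposition of width $O(\sqrt n)$ can be computed in polynomial time (Dorn et al. 2010). This is a rooted binary tree whose leaves are the edges. For a node $x$, let $E_x$ be the set of edges below it, and let $\partial_x$ be the set of vertices that meet both $E_x$ and its complement. Then $|\partial_x|=O(\sqrt n)$. For every non-root $x$, a simple closed curve separates $E_x$ from the other edges and meets the drawing exactly in $\partial_x$.

Consider a labeling of the vertices of $E_x$ by $1,\dots,k$. Its *components* are formed by the non-dummy edges of $E_x$ whose ends have equal labels. Its *signature* records:

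- the labels on $\partial_x$ and the partition of $\partial_x$ into components;
- for each label, whether zero, one, or more of its components miss $\partial_x$;
- the number of non-dummy cut edges in $E_x$;
- for each $(\alpha,t,\beta)$, the population outside $\partial_x$ that has label $\alpha$ and lies in $A_{t,\beta}$.

The partition of $\partial_x$ is noncrossing along the curve, so it takes at most $4^{|\partial_x|}$ values. The number of signatures is thus $k^{O(\sqrt n)}(W+1)^{O(k^2T)}$.

The two children of a node share only vertices that lie on both of their boundaries. When their labels agree there, their signatures determine the signature of the parent. We can therefore compute all attainable signatures from the leaves upward, storing one labeling for each. At the root, we keep the signatures that have one component per label and meet the population and cut-edge bounds, and we return the cheapest.

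**Passing from samples to $\mathcal D$.** This step follows the argument of Carmel and Krauthgamer (2026). Write
$$\|X\|^2=\frac12\sum_{i,j}w(i)w(j)X(i,j)^2,$$
so that $d(A,A')=\|A-A'\|^2$ for maps. Let $A_c=\mathbb E[A_1]$, $\bar A_c=\frac1T\sum_tA_t$, and $\sigma^2=\mathbb E\|A_1-A_c\|^2$. Expanding the square, as in the decomposition theorem of Esmaeili et al. (2024), gives
$$f(A)=\sigma^2+\|A-A_c\|^2.$$
The same expansion shows that our output $\hat A$ is a valid map closest to $\bar A_c$.

Put $\rho=\|\bar A_c-A_c\|$. The triangle inequality gives $\|\hat A-A_c\|\le\|A^*-A_c\|+2\rho$, and hence
$$\sqrt{f(\hat A)}\le\sqrt{f(A^*)}+2\rho.$$
By independence, $\mathbb E[\rho^2]=\sigma^2/T\le f(A^*)/T$. By Markov's inequality, with probability at least $2/3$ we have $\rho^2\le3f(A^*)/T\le\eta^2f(A^*)/36$. In that case
$$f(\hat A)\le(1+\eta/3)^2f(A^*)\le(1+\eta)f(A^*).\qquad\square$$
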